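# Collective traps of polynomial problems: length bounds of optimal order for an inexact multiobjective proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inexact multiobjective proximal point algorithm of Bento, Cruz Neto, Meireles and Soubeyran when the objectives are maxima of polynomials and the constraints are polynomial inequalities. Suppose that $s$ polynomials of degree at most $d$ in $n\ge2$ variables occur, and that the relative error parameters stay below a constant less than one. Without convexity or summability of the errors, we prove that every run contained in a ball of radius $r$ has length $O(r(sd)^{n-1})$. The constant depends only on $n$, the error level and the distortion of the Riemannian metric. For fixed $n$, this order is attained whenever $d\ge2$ and $s\ge6n$. For a fixed number of quadratic polynomials, the bound is polynomial in the dimension. As an application, on a bounded feasible set a group making Pareto improvements meets $O((sd)^n)$ successively better permanent traps, and this order is also attained.

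**Keywords** Multiobjective proximal method · Polynomial optimization · Riemannian manifold · Finite length · Morse theory · Trap

**Mathematics Subject Classification** 90C29 · 90C23 · 14P10

## 1 Introduction

This paper determines the order of the distance that the inexact multiobjective proximal point algorithm of Bento et al. (2022) can travel on a nonconvex polynomial problem.

The vector proximal method goes back to Bonnel et al. (2005), who treated convex problems. Locally Lipschitz objectives were considered by Bento et al. (2018a) and, on Hadamard manifolds, by Bento et al. (2018b). Bento et al. (2022) allowed approximate Pareto solutions of the subproblems and interpreted them as traps through which a group passes. They proved that cluster points are Pareto critical, and that the whole sequence converges for convex problems under summable relative errors and a completeness assumption. For recent error rules in related methods, see Fan et al. (2026) and Louzeiro et al. (2026). The usual iteration bound for smooth nonconvex multiobjective descent is $O(\varepsilon^{-2})$ (Fliege et al., 2019).

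Much more is known for one objective. Kurdyka (1998) bounded the length of gradient trajectories of definable functions, and Attouch and Bolte (2009) proved finite length of bounded proximal sequences under the Łojasiewicz inequality. D'Acunto and Kurdyka (2021) obtained the optimal order $d^{n-1}$ for gradient trajectories of one polynomial of degree $d$ in a ball. They compare a trajectory with a talweg, a curve of points of least slope, and count intersections of the talweg with hyperplanes. Talwegs also underlie Bolte et al. (2010) and the theorem of Daniilidis and Drusvyatskiy (2017) on definable one-parameter families of sets.

These arguments do not apply directly to several objectives. The algorithm may divide each improvement among the objectives in a different way, so their values follow a monotone path with no algebraic structure. The corresponding scalar function is $\max_j\varphi_j\circ p_j$, where the $p_j$ are polynomials and the $\varphi_j$ are arbitrary increasing functions. Bézout's theorem does not apply to its critical point equations.

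We show that bounds of Bézout order hold nevertheless, uniformly in the $\varphi_j$. Theorem 2 concerns any decreasing sequence of sets $\{p_1\le y_1,\dots,p_s\le y_s\}$ in the unit ball of $\mathbb R^n$, $n\ge2$. For fixed $n$, its total Hausdorff variation is $O((sd)^{n-1})$, and it loses $O((sd)^n)$ connected components. For a fixed number of quadratics, both quantities are polynomial in $n$ (Theorem 3). Bounded runs of the algorithm with a constant relative error therefore converge, with a length bound independent of the coefficients (Theorem 4). We know of no published bounds of this kind for several objectives.

The proof has two main steps. A Morse inequality reduces the counting of local minimizers to the same question on varieties of lower dimension. A linear algebra argument shows that, along a talweg, either some coordinate increases with all the objectives, or one objective can be discarded. Talwegs and hyperplane counting are taken from the work above. The bordered minors are the usual equations of polar varieties (Bank et al., 2001). The quadratic case uses the parametrization by multipliers of Grigoriev and Pasechnik (2005); see also Barvinok (1997).

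Section 2 collects the tools, and Sect. 3 proves the estimates for nested sublevel sets. Section 4 treats the algorithm and the optimality of its length bound. Section 5 gives the application to traps, and Sect. 6 lists some remaining questions.

## 2 Preliminaries

Throughout, $n\ge2$, $B$ is the open ball of radius $2$ about the origin of $\mathbb R^n$, and
$$\theta:=20(n+2)^2 .$$
We write $C_n$ for a constant of the form $(n+1)^{cn^2}$, where $c$ is an absolute constant that may change from line to line. The coordinatewise order is denoted by $\preceq$ and the Hausdorff distance by $d_H$.

A *basic closed set of degree at most $D$* is a set given by finitely many nonstrict polynomial inequalities whose degrees add up to at most $D$. For $Z\subset\mathbb R^n$, let $\beta(Z,D)$ be the largest number of connected components of such a set contained in $Z$. Put
$$\beta'(Z,D):=\sup\{\beta(Z\cap H,D): H\text{ an affine hyperplane}\}.$$
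Both quantities are nondecreasing in $Z$ and $D$.

**Proposition 1** (Milnor, 1964, Theorem 3) *A basic closed subset of $\mathbb R^k$ of degree at most $D$ has at most $(D+2)^k$ components. Hence $\beta(Z,D)\le(D+2)^n$ and $\beta'(Z,D)\le(D+2)^{n-1}$.*

**Definition 1** A *piece* of dimension $k$ and degree at most $D$ is a set
$$V=\{P_1=\dots=P_{n-k}=0,\ h_1>0,\dots,h_l>0\}\subset B,$$
where the degrees of the polynomials add up to at most $D$ and the gradients $\nabla P_j$ are independent at each point of $V$.

A piece is a smooth manifold. Differentials of functions on it are always restricted to its tangent spaces, which carry the Euclidean norm. If $h=h_1\cdots h_l$ and $\eta>0$, then $V\cap\{h\ge\eta\}$ is a compact basic closed set of degree at most $3D$.

**Definition 2** An *$(s,D)$-envelope* is a function
$$g=\max_{1\le j\le s}u_j,\qquad u_j=\varphi_j\circ p_j,$$
where each $p_j$ is a polynomial of degree at most $D$ and each $\varphi_j$ is an increasing $C^\infty$ diffeomorphism of $\mathbb R$.

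An index $j$ is *active* at $x$ if $u_j(x)=g(x)$. A point $x\in V$ is *critical* if some convex combination $\sum\mu_j\,du_j(x)$ of the active differentials vanishes. We call $g$ *Morse on $V$* if:

- the active differentials are affinely independent at every point;
- at each critical point all these $\mu_j$ are positive, and the Hessian of $\sum\mu_ju_j$ on $V$ is nondegenerate on the common kernel of the active differentials.

The index of this restricted Hessian is the *index* of the critical point. Critical points of a Morse envelope are isolated, so its local minimizers are strict.

**Proposition 2** *Let $g$ be Morse on $V$. Suppose that $G=\{x\in V:g(x)\le T\}$ is compact and that $T$ is not a critical value. Then the number of local minimizers in $G$ is at most the number of components of $G$ plus the number of critical points of index one in $G$.*

This is the first Morse inequality for the height function on the epigraph of $g$, which is a manifold with corners. See Jongen et al. (2000, Chaps. 3 and 4) or Agrachev et al. (1997).

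**Proposition 3** *For almost every choice of affine functions added to $p_1,\dots,p_s$, the envelope is Morse on $V$.*

*Proof* For fixed $x$, the map from the coefficients of the affine functions to $(u_j(x),du_j(x))_j$ is a submersion. For an index set $I$ and $i\in I$, consider the following systems:

1. $u_j=u_i$ for $j\in I\setminus\{i\}$.
2. System 1 together with $\sum_{j\in I}\mu_j\,du_j=0$, in the unknowns $x$ and $\mu$, where $\sum\mu_j=1$.
3. System 2 together with $u_l=u_i$ for one $l\notin I$.

By parametric transversality, for almost every perturbation all solutions of all these systems are regular. For system 1 this is affine independence. System 3 has more equations than unknowns, so it has no solution. Taking for $I$ the support of a multiplier, we see that this support is the whole active set. For system 2, regularity is invertibility of the bordered Hessian, which gives the required nondegeneracy. □

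**Definition 3** A *well* of $g$ on $V$ is a relatively open set $U$, with compact closure in $V$, containing a point at which $g$ is smaller than at every point of the relative boundary of $U$. We denote by $N(V,g)$ the supremum of the sizes of families of pairwise disjoint wells.

**Remark 1**

(1) Every well contains a local minimizer, and remains a well after a small uniform perturbation of $g$. The number of strict local minimizers is at most $N(V,g)$.

(2) Suppose that the $u_j$, $j\in I$, agree at $x$, and that their differentials span $T_x^*V$ and satisfy a linear relation with all coefficients positive. Then $\max_{j\in I}du_j(\xi)>0$ for each nonzero tangent vector $\xi$. Thus $x$ is a strict local minimizer of $\max_{j\in I}u_j$ on $V$.

**Proposition 4** *Let $V$ be a piece of dimension $k$ and degree at most $D$, and let $p=(p_1,\dots,p_q)$, $0\le q\le k$, have degree at most $D$. Let $\psi$ be smooth near $V$. Assume that $R\nabla\psi$ is polynomial of degree at most $D$ for some polynomial $R$ positive on $V$.*

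*Let $\Sigma$ be the set of points of $V$ where $dp$ has rank $q$ and the restriction of $\psi$ to the fibre of $p|_V$ has a nondegenerate critical point. Then $\Sigma$ is a union of at most $\binom n{k-q}$ pieces of dimension $q$ and degree at most $\theta D$, on each of which $p$ is a local diffeomorphism.*

*Proof* Choose $k-q$ Cartesian coordinates $z$, and let $\Delta$ be the Jacobian determinant of $(P,p)$ with respect to the other coordinates. Wherever $dp$ has rank $q$, some choice gives $\Delta\ne0$, and then $(p,z)$ are local coordinates on $V$.

Border this determinant with the row $R\nabla\psi$ and the column of $z_j$. The result is a polynomial
$$\Delta_j=\pm\Delta R\,\partial\psi/\partial z_j,$$
where the derivative is taken with $P$ and $p$ fixed. Let $W$ be the Jacobian determinant of $(P,p,\Delta_1,\dots,\Delta_{k-q})$. At a point of $V$ where $\Delta\neq0$ and all $\Delta_j$ vanish,
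$$W=\pm\Delta(\Delta R)^{k-q}\det(\partial^2\psi/\partial z^2).$$
The required pieces are therefore $V\cap\{\Delta_1=\dots=\Delta_{k-q}=0,\ \Delta^2W^2>0\}$. The degrees of $\Delta$ and $\Delta_j$ are at most $(n+2)D$, and that of $W$ is at most $(n+1)(n+2)D$. The total is at most $4(n+2)^2D$. □

## 3 Nested polynomial sublevel sets

In this section we first count wells, and then use this count to bound the distance covered by a moving sublevel set. None of the bounds depends on the functions $\varphi_j$.

### 3.1 The number of wells

The following observation turns critical points of any index into minimizers.

**Proposition 5** *Let $g$ be an $(s,D)$-envelope that is Morse on a piece $V$ of dimension $k$ and degree at most $D$. Let $|I|=q\le k+1$. The critical points with active set $I$ are covered by at most $\binom n{k-q+1}$ pieces $S\subset V$ of dimension $q-1$ and degree at most $\theta D$. Each such point lying in $S$ is a strict local minimizer of $\max_{j\in I}u_j$ on $S$.*

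*Proof* Fix $i\in I$. At such a point the active differentials have, up to scaling, exactly one linear relation, and its coefficients are positive. Hence the $dp_j$, $j\in I\setminus\{i\}$, are independent. On a fibre of these $p_j$, the function $\sum\mu_ju_j$ equals $\mu_i\varphi_i\circ p_i$ plus a constant. So $p_i$ has a nondegenerate critical point on the fibre.

Apply Proposition 4 to $(p_j)_{j\in I\setminus\{i\}}$ and $\psi=p_i$. On the resulting pieces the active differentials span the cotangent space and retain their positive relation. Remark 1(2) applies. □

**Theorem 1** *Let $V$ be a piece of dimension $k$ and degree at most $D$, and let $g$ be an $(s,D)$-envelope. If $s\le k+1$, then*
$$N(V,g)\le\theta^{k^2}\beta(V,\theta^{k+1}D).\tag{3.1}$$
*For $k\ge1$ and every $s$,*
$$N(V,g)\le\beta(V,(s+4)D)+((s+1)n)^k\,\theta^{(k-1)^2}\beta(V,\theta^{k+1}D).\tag{3.2}$$

*Proof* If $k=0$, then $V$ is finite and equals $V\cap\{h\ge\eta\}$ for small $\eta$, which gives (3.1). Let $k\ge1$ and assume (3.1) in lower dimensions.

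Take finitely many disjoint wells, and let $X$ be the union of their closures. Choose $\eta>0$ and $T$ with $h>2\eta$ and $g<T$ on $X$. Adjoin $p_{s+1}=-h$ to the envelope, choosing $\varphi_{s+1}$ so that
$$\varphi_{s+1}(-2\eta)<\min_Xg,\qquad \varphi_{s+1}(-\eta)>T+2 .$$
This does not change $g$ on $X$. By Proposition 3, a small perturbation makes the new envelope Morse. We keep the name $g$ and take the perturbation so small that the wells survive, $g<T$ on $X$, and $g>T+1$ on $V\cap\{h\le\eta\}$.

Choose a noncritical value $T'\in[T,T+1]$. The set $\{x\in V:g\le T'\}$ is a compact basic closed set of degree at most $(s+4)D$. By Proposition 2, the number of wells is at most $\beta(V,(s+4)D)$ plus the number of critical points of index one.

A point of index one has at most $k$ active indices, because with $k+1$ active indices the common kernel is zero. There are at most $(s+1)^k$ such active sets. For each of them, Proposition 5 gives at most $n^k$ pieces. By induction, each piece contains at most $\theta^{(k-1)^2}\beta(V,\theta^{k+1}D)$ of the points. This proves (3.2).

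If $s\le k+1$, then $s+4\le\theta$ and $1+((s+1)n)^k\le\theta^k$, so (3.1) follows. □

Together with Proposition 1, this gives, for every $(s,D)$-envelope and every hyperplane $H$,
$$N(B,g)\le C_n(sD)^n,\qquad N(B\cap H,g)\le C_n(sD)^{n-1}.\tag{3.3}$$

### 3.2 The speed of the level sets

Fix an $(s,D)$-envelope and put $y_j=\varphi_j^{-1}$. Thus $u_j(x)=t$ means $p_j(x)=y_j(t)$, and $y_j'>0$.

Call $x\in V$ *$J$-regular* if the differentials $dp_j(x)$, $j\in J$, are independent. For such a point and $w\in\mathbb R^s_+$, define
$$a(x;V,J,w):=\max\Big\{\sum_{j\in J}\nu_jw_j:\ \nu\succeq0,\ \Big\|\sum_{j\in J}\nu_j\,dp_j(x)\Big\|\le1\Big\},$$
with value zero if $J=\emptyset$. This number is continuous in $x$. It does not decrease when $V$ is replaced by a submanifold on which $x$ is still $J$-regular. For $i\in J$, with $e_i$ the $i$th unit vector, put
$$\Lambda_i(V,J):=\int_{\mathbb R}y_i'(t)\,\sup_x a(x;V,J,e_i)\,dt.$$
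The supremum runs over the $J$-regular points with $u_j(x)=t$ for all $j\in J$, and $\sup\emptyset=0$. The integrand is lower semicontinuous by the implicit function theorem.

Let $\mathcal L=\{\pm x_1,\dots,\pm x_n\}$ be the set of signed coordinate functions.

**Proposition 6** *Let $x\in V$ be $J$-regular, with $|J|=\dim V\ge1$. At least one of the following holds:*

(a) *$a(x;V,J,w)\le\sqrt n\,a(x;V,J\setminus\{j\},w)$ for some $j\in J$;*

(b) *some $\ell\in\mathcal L$ satisfies $d\ell=\sum_{j\in J}\nu_j\,dp_j(x)$ on $T_xV$, with all $\nu_j>0$ and $a(x;V,J,w)\le\sqrt n\sum_{j\in J}\nu_jw_j$.*

*Proof* Write $a=a(x;V,J,w)$. Let $\xi\in T_xV$ solve $dp_j(\xi)=w_j$ for $j\in J$, and let $\alpha$ be a covector attaining the maximum that defines $a$. Then $\|\alpha\|\le1$ and $\alpha(\xi)=a$, so $\|\xi\|\ge a$. Choose $\ell\in\mathcal L$ with $d\ell(\xi)\ge a/\sqrt n$.

If $d\ell$ lies in the interior of the simplicial cone generated by the $dp_j$, then (b) holds. Otherwise the segment from $\alpha$ to $d\ell$ meets a facet of this cone at some $\alpha'$. Since $\|\alpha'\|\le1$ and $\alpha'(\xi)\ge a/\sqrt n$, we obtain (a). □

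Alternative (b) is handled by counting wells. Let $|J|=\dim V$. Let $\Gamma$ be a relatively open part of the curve of $J$-regular points where the $u_j$, $j\in J$, have a common value $t$. Suppose that $d\ell=\sum\nu_j\,dp_j$ with all $\nu_j>0$ at each point of $\Gamma$. Then $t$ is a local parameter on $\Gamma$, and $d\ell/dt=\sum\nu_jy_j'(t)$. A change of variables gives
$$\int_{\mathbb R}\ \sum_{x\in\Gamma,\ t(x)=t}\ \sum_{j\in J}\nu_j(x)y_j'(t)\,dt=\int_{-2}^2\#(\Gamma\cap\{\ell=c\})\,dc.\tag{3.4}$$
At each point counted on the right, $V\cap\{\ell=c\}$ is smooth and $\sum\nu_j\,dp_j$ vanishes on its tangent space. By Remark 1(2), *that point is a strict local minimizer of $\max_{j\in J}u_j$ on $V\cap\{\ell=c\}$.*

Call $(S,J)$ a *square pair* if $S$ is a piece of dimension $|J|$ all of whose points are $J$-regular. The next result, a talweg construction, reduces the estimate of $\Lambda_i$ to square pairs.

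**Proposition 7** *Let $V$ have dimension $k$ and degree at most $D$, and let $A<\Lambda_i(V,J)$. There is a finite family of square pairs $(S,I)$, with $S\subset V$ of degree at most $\theta^2D$ and $i\in I\subset J$, such that*
$$A\le2\sum_{(S,I)}\Lambda_i(S,I).$$
*Each $I$ occurs in at most $\binom n{k-|I|}$ pairs.*

*Proof* For $i\in I\subset J$, consider the least squares problem
$$\min_\nu\Big\|dp_i+\sum_{j\in I\setminus\{i\}}\nu_j\,dp_j\Big\|.$$
Let $V_I$ be the set of $I$-regular points where its solution has positive entries, and let $a_I$ be the reciprocal of its optimal value. On $V_I$ we have $a_I=a(\cdot;V,I,e_i)$.

At a $J$-regular point, $1/a(x;V,J,e_i)$ is the value of the same problem for $J$ under the restriction $\nu\succeq0$. Passing to the support of its solution gives an $I$ with $x\in V_I$ and $a(x;V,J,e_i)=a_I(x)$. Hence, with $M_{I,t}=\{x\in V_I:u_j(x)=t\text{ for }j\in I\}$,
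$$\Lambda_i(V,J)\le\sum_I\int y_i'(t)\sup_{M_{I,t}}a_I\,dt.\tag{3.5}$$

Let $G$ be the Gram determinant of the ambient gradients of the equations of $V$ and of the $p_j$, $j\in I$. Let $\widehat G$ be the same determinant without $p_i$. Then $a_I^2=\widehat G/G$, and each $\widehat G\nu_j$ is a polynomial by Cramer's rule. All these polynomials have degree at most $2(n+1)D$. Thus
$$V_I=V\cap\{G>0,\ \widehat G\nu_j>0\text{ for }j\in I\setminus\{i\}\}$$
is a piece of degree at most $2(n+2)^2D$.

Let $h$ be the product of its inequality polynomials, scaled so that $0<h\le1$ on $V_I$. As $\eta\downarrow0$, the functions
$$a_{I,\eta}:=h^\eta(a_I^{-2}+\eta)^{-1/2}$$
increase to $a_I$. By monotone convergence, we can fix $\eta>0$ so that the right side of (3.5), with $a_{I,\eta}$ in place of $a_I$, exceeds $A$.

Put $\psi=\log a_{I,\eta}+\langle\zeta,\cdot\rangle$. For each $t$, Sard's theorem shows that $\psi$ is a Morse function on the manifold $M_{I,t}$ for almost every $\zeta$. The set of exceptional pairs $(t,\zeta)$ is $\sigma$-compact. By Fubini's theorem, we can fix $\|\zeta\|\le1/8$ such that $\psi$ is Morse on $M_{I,t}$ for almost every $t$.

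Since $\psi\to-\infty$ as $h\to0$, it attains its maximum on each nonempty $M_{I,t}$, at a point $x_t$ say. The oscillation of $\langle\zeta,\cdot\rangle$ on $B$ is less than $\log2$, so
$$\sup_{M_{I,t}}a_{I,\eta}\le2a_I(x_t).$$

The field $h\widehat G(G+\eta\widehat G)\nabla\psi$ is polynomial of degree at most $\theta D$. Proposition 4, applied to $V_I$, $(p_j)_{j\in I}$ and $\psi$, gives square pairs $(S,I)$ of the stated number and degree. For almost every $t$ with $M_{I,t}\neq\emptyset$, one of these pieces contains $x_t$, and there $a_I(x_t)\le a(x_t;S,I,e_i)$. Integration completes the proof. □

**Proposition 8** *If $(S,J)$ is a square pair of dimension $q$ and degree at most $D$, and $i\in J$, then*
$$\Lambda_i(S,J)\le\theta^{q^2}\beta'(S,\theta^{2q}D).$$

*Proof* We use induction on $q$. Put $b=\theta^{(q-1)^2}\beta'(S,\theta^{2q}D)$, and apply Proposition 6 with $w=e_i$ at every point occurring in the definition of $\Lambda_i(S,J)$.

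In alternative (b),
$$y_i'(t)\,a(x;S,J,e_i)\le\sqrt n\sum_j\nu_jy_j'(t).$$
The part of $S\cap\{\ell=c\}$ where $d\ell\neq0$ on $S$ is a piece of dimension $q-1$ and degree at most $\theta D$, since the last condition is positivity of a Gram determinant. By (3.1), the count on the right of (3.4) is at most $b$. Summing over the $2n$ functions $\ell$, these points contribute at most $8n^{3/2}b$.

In alternative (a), deleting $i$ itself gives the value zero. Therefore
$$\Lambda_i(S,J)\le8n^{3/2}b+\sqrt n\sum_{j\in J\setminus\{i\}}\Lambda_i(S,J\setminus\{j\}).$$
For $q=1$ the sum is empty. For $q\ge2$, Proposition 7 and the induction hypothesis bound each summand by $2\cdot2^{q-2}n^{q-1}b$. The total is at most $n^{3/2}(8+(2n)^{q-1})b\le\theta^qb$, and $q+(q-1)^2\le q^2$. □

### 3.3 The main estimate

**Theorem 2** *Let $p_1,\dots,p_s$ be polynomials of degree at most $d$ on $\mathbb R^n$, where $n\ge2$ and $d\geq1$. Let $\mathbb B$ be a closed ball of radius $r$, and let $y^0\succeq y^1\succeq\dots\succeq y^K$. Put*
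$$E_k:=\{x\in\mathbb B:p_j(x)\le y_j^k,\ j=1,\dots,s\},$$
*and assume $E_K\ne\emptyset$. Then:*

(i) $\displaystyle\sum_{k<K}d_H(E_k,E_{k+1})\le C_n(sd)^{n-1}r$;

(ii) *the number of pairs $(k,X)$, where $k<K$ and $X$ is a component of $E_k$ disjoint from $E_{k+1}$, is at most $C_n(sd)^n$.*

*Proof* We may assume that $\mathbb B$ is the unit ball. Include $\|x\|^2$, with constant threshold $1$, among the $p_j$. Write $s$ for their new number, and put $D=3d$.

*Step 1: passage to an envelope.* For small $\eta>0$, the numbers
$$\hat y_j^k=y_j^k+\eta+\frac{\eta}{k+2}$$
decrease strictly in $k$. Choose increasing diffeomorphisms $\varphi_j$ with $\varphi_j(\hat y_j^k)=-k$. Perturb each $p_j$ by an affine function of size less than $\eta$ on $B$, so that the envelope $g$ is Morse on $B$.

Put $G_t=\{x\in B:g(x)\le t\}$. Then $G_{-k}$ contains $E_k$, and its points satisfy the original inequalities of $E_k$ up to $3\eta$. So $G_0$ is compact, and $G_{-k}\to E_k$ in the Hausdorff distance as $\eta\to0$.

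The components in (ii) are compact and pairwise disjoint. Surround them by disjoint open sets with closures in $B$, so that the boundary of the set around a component of $E_k$ misses $E_k$. For small $\eta$ this boundary also misses $G_{-k}$, so the set is a well. Now (3.3) proves (ii). For (i), it suffices to bound $\sum_kd_H(G_{-k},G_{-k-1})$ independently of $\eta$.

*Step 2: continuous motion and jumps.* Let $\xi(x)$ be the point of least norm in the convex hull of the active gradients $\nabla u_j(x)$. Define
$$v(t)=\sup\{1/\|\xi(x)\|:x\in B,\ g(x)=t\}.$$
On $[-K,0]$ this function is upper semicontinuous, and it is locally bounded away from the finitely many critical values.

For each value $t\in(-K,0]$ taken at a local minimizer, choose such a minimizer $x_t$ for which $\rho_t:=\operatorname{dist}(x_t,\{g<t\})$ is largest. We claim that
$$\sum_{k<K}d_H(G_{-k},G_{-k-1})\le\int_{-K}^0v(t)\,dt+\sum_t\rho_t.\tag{3.6}$$

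Fix $x\in G_{-k}$ and put $\delta(t)=\operatorname{dist}(x,G_t)$. This function is nonincreasing and, by compactness, right-continuous. Let $x'$ be a nearest point to $x$ in $G_t$. The jump of $\delta$ at $t$ is at most $\operatorname{dist}(x',\{g<t\})$. It is zero unless $x'$ is a local minimizer of value $t$, in which case it is at most $\rho_t$.

Suppose that $t$ is noncritical. If $g(x')=t$, every active function decreases at rate at least $\|\xi(x')\|$ in the unit direction opposite to $\xi(x')$. Hence
$$\delta(t-\tau)\le\delta(t)+(v(t)+o(1))\tau\qquad(\tau\downarrow0).$$
This is also true, trivially, if $g(x')<t$. So $\delta$ is locally Lipschitz between critical values, with $-\delta'\le v$ almost everywhere. Integrating over $[-k-1,-k]$, adding the jumps and summing over $k$ proves (3.6).

*Step 3: the jumps.* The points $x_t$ with $\rho_t\ge\rho$ are $\rho$-separated, and $\rho_t\le4$. Their number is thus at most $\min\{N,(8/\rho)^n\}$, where $N=N(B,g)$. Since $n\ge2$, integration in $\rho$ and (3.3) give
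$$\sum_t\rho_t\le16N^{1-1/n}\le C_n(sd)^{n-1}.$$

*Step 4: the integral.* Only finitely many points of $G_0$ have more than $n$ active indices. Discard their values and the critical values, and let $g(x)=t$.

Write $\xi(x)=\sum_{j\in J}\mu_j\nabla u_j(x)$ as a convex combination with positive weights. These gradients are affinely independent and lie in the hyperplane $\langle\xi(x),\cdot\rangle=\|\xi(x)\|^2>0$, so they are linearly independent. The choice $\nu_j=\mu_j/(y_j'(t)\|\xi(x)\|)$ shows that
$$1/\|\xi(x)\|\le a(x;B,J,y'(t)).$$

If $|J|=n$, apply Proposition 6 with $w=y'(t)$. In alternative (b), $x$ lies on a curve as in (3.4) along which the active set is exactly $J$. These curves are disjoint for different $J$. Since $g\ge\max_{j\in J}u_j$, with equality on the curve, the points counted in (3.4) are strict local minimizers of $g$ itself on $B\cap\{\ell=c\}$.

In alternative (a), or if $|J|<n$ from the start, we are left with a set $J$ of at most $n-1$ indices. For such a set we use
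$$a(x;B,J,y'(t))\le\sum_{i\in J}y_i'(t)\,a(x;B,J,e_i).$$
Altogether,
$$\int_{-K}^0v\,dt\le8n^{3/2}\sup_HN(B\cap H,g)+\sqrt n\sum_{1\le|J|\le n-1}\ \sum_{i\in J}\Lambda_i(B,J).\tag{3.7}$$
The first term is bounded by (3.3). There are at most $s^{n-1}$ sets $J$ in the second, and Propositions 7, 8 and 1 give $\Lambda_i(B,J)\le C_nd^{n-1}$. This proves (i). □

### 3.4 Quadratic polynomials

**Theorem 3** *If $d\le2$, the bounds in Theorem 2 may be replaced by $(n+1)^{cs^3}r$ and $(n+1)^{cs^3}$, respectively, where $c$ is an absolute constant.*

*Proof* Keep the notation of the preceding proof. If $n\le s$, Theorem 2 suffices. Let $n>s$. No point then has $n$ active indices, so the first term of (3.7) can be omitted.

Bound the number of local minimizers of $g$ by Proposition 5 on $B$, followed by (3.1). This also bounds the number of wells and, up to a factor $4$, the sum of the jumps. Bound each $\Lambda_i(B,J)$ by Proposition 7 on $B$, followed by Proposition 8.

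The pieces $S$ produced by these first applications of Propositions 5 and 7 have dimension at most $s$ and degree at most $\theta^2D$. Their number is $(n+1)^{O(s)}$. The resulting bounds are $(n+1)^{O(s^2)}\max_S\beta(S,\theta^{2s+2}D)$. It therefore suffices to prove, for these pieces and all $D'\ge1$, that
$$\beta(S,D')\le(2nD')^{O(s^2)}.\tag{3.8}$$

In both constructions, $S$ consists of nondegenerate critical points of a function $\psi$ on fibres of at most $s$ of the $p_j$. Moreover, $\psi$ is a smooth function of the polynomials
$$p_j,\qquad\langle\nabla p_i,\nabla p_j\rangle,\qquad\|x\|^2,\qquad\langle\zeta,x\rangle.$$
Call these $Q_1,\dots,Q_L$. They have degree at most two, and $L=O(s^2)$.

At $x\in S$, the Lagrange equation has the form
$$\sum_\alpha\gamma_\alpha\nabla Q_\alpha(x)=A(\gamma)x+b(\gamma)=0,$$
where $A$ and $b$ are linear in $\gamma\in\mathbb R^L$. The Hessian of the Lagrangian has rank at least $n-s$, by nondegeneracy. By the chain rule, it differs from $A(\gamma)$ by a matrix of rank at most $L$. Hence $\operatorname{rank}A(\gamma)\ge n-e$, where $e=s+L$.

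If $n\le e$, Proposition 1 gives (3.8). Otherwise some submatrix of $A(\gamma)$ of order $n-e$ is invertible. Cramer's rule expresses $x$ as a polynomial of degree at most $n+2$ in $\gamma$, in the remaining $e$ coordinates of $x$, and in the reciprocal of that minor. So $S$ is covered by the images of at most $n^{2e}$ polynomial maps $\pi:\mathbb R^{L+e+1}\to\mathbb R^n$ of this degree.

A basic closed set $E\subset S$ of degree at most $D'$ is the union of the sets $\pi(\pi^{-1}E)$. Proposition 1, applied to each $\pi^{-1}E$, shows that $E$ has at most $n^{2e}((n+2)D'+2)^{L+e+1}$ components. This is (3.8). □

## 4 Inexact proximal algorithm and convergence analysis

### 4.1 Inexact proximal point algorithm

Let $M$ be a connected Riemannian manifold with distance $d_M$, let $C\subset M$, and let $F=(f_1,\dots,f_m):M\to\mathbb R^m$. We recall the iteration of Bento et al. (2022).

**Algorithm 1** Choose $x^0\in C$, numbers $\lambda_k>0$ and $\sigma_k\in[0,1)$, and unit vectors $\varsigma^k\in\mathbb R^m_{++}$. Given $x^k$, put
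$$\Omega_k=\{x\in C:F(x)\preceq F(x^k)\},\qquad F_k=F+\tfrac{\lambda_k}2d_M^2(x^k,\cdot)\varsigma^k.$$
Select $x^{k+1}\in\Omega_k$ and $0\preceq\epsilon^k\preceq\sigma_k\frac{\lambda_k}2d_M(x^k,x^{k+1})\varsigma^k$ such that for every $x\in\Omega_k$ some index $i$ satisfies
$$(F_k)_i(x^{k+1})\le(F_k)_i(x)+\epsilon_i^k\,d_M(x,x^{k+1}).\tag{4.1}$$

Condition (4.1) says that $x^{k+1}$ is an $\epsilon^k$-quasi-weak Pareto solution of the subproblem. A *run* is any finite or infinite sequence obtained in this way. We measure the failure of criticality by
$$\chi(x):=\limsup_{C\ni x'\to x}\frac{\big[\min_i(f_i(x)-f_i(x'))\big]_+}{d_M(x,x')},$$
with $\chi=0$ at isolated points of $C$. For smooth unconstrained problems, $\chi(x)$ is the least norm of a convex combination of the gradients.

**Proposition 9** *Every run satisfies, with $\delta_k=d_M(x^k,x^{k+1})$,*
$$(1-\sigma_k)\delta_k\le d_M(x^k,\Omega_{k+1}),\qquad\chi(x^{k+1})\le\tfrac32\lambda_k\delta_k.$$

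*Proof* Let $x\in\Omega_{k+1}\subset\Omega_k$ and $\rho=d_M(x^k,x)$. Since $F(x)\preceq F(x^{k+1})$, condition (4.1) gives
$$\delta_k^2-\rho^2\le\sigma_k\delta_k\,d_M(x,x^{k+1})\le\sigma_k\delta_k(\delta_k+\rho).$$
This proves the first inequality.

Next suppose that $x\in C$ improves every objective at $x^{k+1}$, and put $\tau=d_M(x,x^{k+1})$. Then $x\in\Omega_k$. Since $\varsigma_i^k\le1$, condition (4.1) gives
$$\min_i(f_i(x^{k+1})-f_i(x))\le\tfrac{\lambda_k}2\big[(\delta_k+\tau)^2-\delta_k^2+\delta_k\tau\big].$$
Divide by $\tau$ and let $\tau\to0$. □

### 4.2 Convergence analysis

We make the following assumption.

**$\mathcal A$:** $M$ is a smooth submanifold of $\mathbb R^n$, $n\ge2$, possibly open, with an arbitrary Riemannian metric. The set $C\subset M$ is the solution set in $\mathbb R^n$ of finitely many nonstrict polynomial inequalities, and each $f_i$ is a maximum of finitely many polynomials. At most $s$ polynomials occur in all, each of degree at most $d$.

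For each closed Euclidean ball $\mathbb B$, compactness gives a constant $\kappa$ with $d_M(x,x')\le\kappa\|x-x'\|$ on $C\cap\mathbb B$. In Euclidean space, $\kappa=1$.

When $M$ is a Hadamard manifold and $C$ is geodesically convex, we use the criticality notion of Bento et al. (2022). A point $x\in C$ is *Pareto critical* if for each $y\in C$ there are $i$ and $u\in\partial f_i(x)$ with $\langle u,\exp_x^{-1}y\rangle\ge0$. Under $\mathcal A$, the set $\partial f_i(x)$ is the convex hull of the Riemannian gradients of the polynomials active in $f_i$.

**Theorem 4** *Assume $\mathcal A$ and $\sigma_k\le\sigma<1$. Every run contained in a closed Euclidean ball $\mathbb B$ of radius $r$ satisfies*
$$\sum_kd_M(x^k,x^{k+1})\le L:=\frac{\kappa r}{1-\sigma}\,C_n(sd)^{n-1}.$$
*If $d\le2$, one may instead take $L=\kappa r(n+1)^{cs^3}/(1-\sigma)$. Moreover:*

(i) *an infinite run converges to a point $\bar x\in C$;*

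(ii) *if $\lambda_k\le\lambda$, at most $3\lambda L/(2\varepsilon)$ indices $k\ge1$ satisfy $\chi(x^k)\ge\varepsilon$;*

(iii) *if $M$ is a Hadamard manifold, $C$ is geodesically convex, and the run is infinite with $\sum1/\lambda_k=\infty$, then $\bar x$ is Pareto critical.*

*Proof* Give each polynomial occurring in $f_i$ the threshold $f_i(x^k)$, and give each constraint its fixed threshold. These thresholds are nonincreasing, and the sets of Theorem 2 are $E_k=\Omega_k\cap\mathbb B$. Since $x^k\in E_k$, Proposition 9 gives
$$(1-\sigma)\delta_k\le\kappa\,d_H(E_k,E_{k+1}).$$
Theorems 2 and 3 yield the length bounds. Compactness of $C\cap\mathbb B$ then gives (i). Proposition 9 also gives
$$\sum_k\chi(x^{k+1})/\lambda_k\le3L/2,\tag{4.2}$$
which implies (ii).

If $\bar x$ were not Pareto critical, there would be $y\in C$ such that every active polynomial of every objective has negative derivative along $\exp_{\bar x}^{-1}y$. For $x\in C$ near $\bar x$, the active polynomials are among those at $\bar x$, and their derivatives along $\exp_x^{-1}y$ remain uniformly negative. The geodesic from $x$ to $y$ lies in $C$. So $\chi$ is bounded below by a positive constant near $\bar x$, contrary to (4.2). □

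### 4.3 Optimality of the order

The next construction uses coordinates that force one another to oscillate, as in Nesterov's Chebyshev–Rosenbrock functions; see Gürbüzbalaban and Overton (2012).

**Example 1** Let $d\ge2$ and $s\ge6n$. We construct a Euclidean problem satisfying $\mathcal A$, with $C=[-2,2]^n$ and one objective, having an exact run of length at least
$$\tfrac12\big(sd/(24n)\big)^{n-1}.$$

Put $l=\lfloor s/(2n)\rfloor-2$ and $e=\lfloor d/2\rfloor$, so that $le\ge sd/(24n)$. Choose $a_1<\dots<a_{2le}$ in $(-1/4,1/4)$. Divide the points of odd index into $l$ groups of size $e$, and do the same with those of even index. To the odd and even groups associate, respectively,
$$P_i(z)=\tfrac12-A\prod_a(z-a)^2,\qquad Q_i(z)=-\tfrac12+A\prod_a(z-a)^2,$$
where each product runs over its group. Define
$$b_-=\max\{-1,P_1,\dots,P_l\},\qquad b_+=\min\{1,Q_1,\dots,Q_l\}.$$
For large $A$ the sets $\{b_->-1\}$ and $\{b_+<1\}$ are disjoint, so $b_-<b_+$ everywhere. Let
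$$\omega(x)=\max_{j<n}\max\{0,\ b_-(x_j)-x_{j+1},\ x_{j+1}-b_+(x_j)\},\qquad f=x_1+32\omega.$$
Including the constraints, at most $2n(l+2)\le s$ polynomials are used.

Start at a point with $x_1=2$ and $\omega=0$, and take exact proximal steps with a constant $\lambda$. Since $f$ does not increase, $\omega\le1/8$ at the iterates. The steps have length at most $2\operatorname{Lip}(f|_C)/\lambda$. For large $\lambda$, therefore, $\omega\le1/4$ along the polygon joining the iterates.

By Theorem 4 the run converges to a critical point $\bar x$, and $|\bar x_j|\le9/8$ for $j\ge2$. Suppose that $\bar x_1>-2$. Let $A'$ bound all $|P_i'|$ and $|Q_i'|$ on $[-2,2]$. Put $\xi_1=-1$ and $\xi_{j+1}=\pm A'|\xi_j|$, with the plus sign exactly when $b_-(\bar x_j)\ge\bar x_{j+1}$. This direction is feasible, and every active polynomial of $f$ has derivative at most $-1$ along it. This contradicts criticality, so $\bar x_1=-2$.

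Along the polygon, $x_{j+1}\ge1/4$ whenever $x_j$ equals a point $a_i$ of odd index, and $x_{j+1}\le-1/4$ whenever it equals one of even index. Each crossing of $[-1/4,1/4]$ by $x_j$ thus forces $2le-1$ crossings by $x_{j+1}$. Since $x_1$ crosses at least once, the length is at least $\frac12(2le-1)^{n-1}$, which proves the claim.

For $d=2$ and $s=8n$, the length is at least $3^{n-1}/2$. So polynomial growth in the dimension requires a restriction on the number of quadratics.

### 4.4 Smooth objectives

The dependence on the degree also gives information about nonpolynomial problems. We use polynomial approximation, in the spirit of Yomdin (1983).

**Corollary 1** *Let $M=C=\mathbb R^n$ be Euclidean, $n\ge2$, and let $F$ be of class $C^p$ for an integer $p\ge2$. Consider a bounded infinite run with $\lambda_k\le\lambda$ and $\sigma_k\le\sigma<1$. As $\varepsilon\downarrow0$, the first index with $\chi(x^k)\le\varepsilon$ is $O(\varepsilon^{-1-2(n-1)/p})$.*

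*Proof* Suppose $\chi(x^k)>\varepsilon$ for $0\le k\le K$, where $\varepsilon\le1$. There are unit vectors $\xi_k$ with $\langle\nabla f_i(x^k),\xi_k\rangle\le-\varepsilon$ for all $i$. By Proposition 9 and local Lipschitz continuity of the gradients, there is $\gamma>0$, independent of $k$ and $\varepsilon$, such that for $k<K$:

- $\operatorname{dist}(x^k,\Omega_{k+1})\ge2\gamma\varepsilon$;
- $\langle\nabla f_i,\xi_k\rangle\le-\varepsilon/2$ for all $i$ within distance $2\gamma\varepsilon$ of $x^k$.

Put $\tau=\gamma\varepsilon^2/4$. No point $x$ with $\|x-x^k\|<\gamma\varepsilon$ satisfies $f_i(x)\le f_i(x^{k+1})+2\tau$ for all $i$, because $x+\gamma\varepsilon\xi_k$ would then belong to $\Omega_{k+1}$.

On a closed ball containing the run, a $C^p$ function is uniformly approximated within $O(d^{-p})$ by polynomials of degree $d$ (Jackson's theorem; see Bagby et al., 2002). Approximate each $f_i$ within $\tau$, using degree $d=O(\varepsilon^{-2/p})$, and take the thresholds $f_i(x^k)+\tau$. Then $x^k\in E_k$ and $\operatorname{dist}(x^k,E_{k+1})\ge\gamma\varepsilon$. Theorem 2 gives $K\gamma\varepsilon=O(d^{n-1})$. □

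The exponent is smaller than $2$ when $p>2n-2$. For $C^\infty$ objectives it may be any number greater than $1$.

## 5 Application: how many traps can a group meet?

In the variational rationality reading of Bento et al. (2022), $f_i$ is the dissatisfaction of member $i$ of a group, and distance measures the inconvenience of changing the collective action. Each iterate after the first is a temporary trap for a perturbed problem.

### 5.1 The total amount of change

Theorem 4 bounds the total change along a bounded succession of these traps, however the gains are shared among the members.

Its length bound depends only on the members' preferences. Replacing each $f_i$ by a strictly increasing function of $f_i$ leaves the sets $\{x\in C:F(x)\preceq F(x')\}$ unchanged, and Proposition 9 holds for arbitrary objectives. The same length bound therefore holds for all runs of the transformed problem in $\mathbb B$, even if the transformations are discontinuous.

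### 5.2 Permanent traps

**Definition 4** A point $x\in C$ is a *permanent trap* if $F$ is constant on the connected component of $\{x'\in C:F(x')\preceq F(x)\}$ containing $x$.

From such a point, the group cannot move continuously to a better action without making some member worse off on the way. Every Pareto optimum is a permanent trap, so their values may form a continuum. For comparison, Daniilidis and Pang (2009) give conditions under which the set of local Pareto minimum values is meagre. The next result counts the values that a group can meet in succession.

**Corollary 2** *Assume $\mathcal A$, with $C$ bounded. Let $x^0,\dots,x^K$ be permanent traps with $F(x^{k+1})\preceq F(x^k)$ and $F(x^{k+1})\ne F(x^k)$. Then $K\le C_n(sd)^n$. If $d\le2$, also $K\le(n+1)^{cs^3}$.*

*Proof* Define $E_k$ as in the proof of Theorem 4, using a ball containing $C$. The component of $E_k$ through $x^k$ misses $E_{k+1}$. Apply Theorems 2(ii) and 3. □

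**Example 2** Let $d\ge2$ and $s\ge6n$, and take the polynomials $P_i$ of Example 1. For large $A$, the set
$$C=\{x\in[-2,2]^n:P_i(x_j)\le0\text{ for all }i,j\}$$
is a disjoint union of at least $(le+1)^n$ boxes. A generic linear objective has different minimum values on these boxes. Its minimizers form a strictly improving sequence of at least $(sd/(24n))^n$ permanent traps. So the order $(sd)^n$ is optimal for fixed $n$.

## 6 Conclusions

For the polynomial problems of assumption $\mathcal A$ in a fixed dimension, the worst-case length of a bounded run of Algorithm 1 with $\sigma_k\le\sigma<1$ has order $(sd)^{n-1}$. On a bounded feasible set, the longest improving sequence of permanent traps has order $(sd)^n$. The lower bounds hold for $d\ge2$ and $s\ge6n$ and use a single objective, so letting several objectives improve at unrelated rates does not raise either order.

We do not claim that $C_n$, the exponent $cs^3$, or the iteration bounds are optimal. The iteration bounds count subproblems and say nothing about the cost of solving them. It would be interesting to know whether $C_n$ can be reduced to $2^{O(n)}$, and whether $n^{O(s)}$ suffices for quadratic problems.
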